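# The complexity of PPL networks, with and without a bound on model size

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman, de Campos and Ferreira da Rocha state that satisfiability of propositional probabilistic logic (PPL) networks is NP-complete under logarithmic treewidth and $\mathrm{NP}^{\mathrm{PP}}$-complete otherwise. Their membership argument uses a distribution as a certificate without bounding its length. We give a short proof of both hardness claims as stated, and of both completeness claims when the distribution must be given by rational tables within a size bound written in unary. Without that bound, we show that the problem is $\exists\mathbb R$-complete in the first case (treewidth being measured after moralization) and NEXP-complete in the second (the number of parents being unrestricted). The theorem as printed is thus equivalent to the two collapses $\mathrm{NP}=\exists\mathbb R$ and $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NEXP}$, and we do not prove it in that form.

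*Keywords:* Probabilistic satisfiability; Bayesian networks; Counting complexity; Existential theory of the reals

## 1. Introduction

This paper concerns the cost of deciding whether logical formulas, probabilistic assessments and the independence relations of a graph can hold together. Cozman, de Campos and Ferreira da Rocha [4] call such a specification a PPL network, and call the decision problem `PPL-inference`. Their main result [4, Theorem 11] classifies it as NP-complete for networks of "bounded treewidth" (BTW) and $\mathrm{NP}^{\mathrm{PP}}$-complete for the remaining, "multi-connected", networks.

The claims in that theorem fall into two groups. The lower bounds are correct, and we obtain both from one averaging argument on a graph with no arcs. The upper bounds are argued in [4] by checking a given distribution, which establishes membership only if some satisfying distribution has a short description. No such description is supplied. In fact the probabilities may have to be irrational, and a node with many parents has an exponentially large table.

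**We therefore do not prove the upper bounds as printed. We prove that they hold if and only if $\mathrm{NP}=\exists\mathbb R$ and $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NEXP}$.** Both equalities are generally believed to be false, though neither has been refuted. Once the input includes a unary bound on the length of the distribution's rational tables, the published classification is correct, and both upper bounds follow from one identity.

Section 2 gives definitions and discusses earlier work. Section 3 presents the size-bounded theorem, and Section 4 determines the complexity of the problem as printed. Proofs are collected in Appendix A. The short proof consists of Lemmas 5 and 6 and Theorem 7, and uses nothing from Section 4.

## 2. PPL networks and related work

### 2.1. Networks, models and treewidth

Let $\mathcal G$ be a directed acyclic graph on binary variables $X_1,\dots,X_n$. The distributions obeying its Markov condition are those of the form

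$$P_\theta(x)=\prod_{i=1}^n\theta_i(x_i\mid x_{\mathrm{pa}(i)}).\tag{1}$$

The *table* $\theta_i$ has one *entry* $\theta_i(1\mid\pi)\in[0,1]$ for each assignment $\pi$ to the parents of $X_i$, and $\theta_i(0\mid\pi)=1-\theta_i(1\mid\pi)$.

**Definition 1** ([4]). A *PPL network* is a triple $\mathcal N=(\mathcal G,\mathcal L,\mathcal A)$. Here $\mathcal L$ is a list of CNF formulas, and $\mathcal A$ is a list of assessments

$$\alpha P(\psi)\le P(\phi\wedge\psi)\le\beta P(\psi),$$

with $\phi,\psi$ in CNF and rational $\alpha,\beta\in[0,1]$. A *model* is a distribution of the form (1) that satisfies $\mathcal A$ and gives probability one to each formula of $\mathcal L$.

Unconditional assessments take $\psi$ to be the empty conjunction. We write $S$ for the bit length of $\mathcal N$. Tables are not part of $\mathcal N$.

**Example 2.** Take two nodes, no arcs, and $P(X\wedge Y)=P(\neg X\wedge\neg Y)=1/8$. Then $P(X)$ and $P(Y)$ have product $1/8$ and sum $1$, so they are $(2\pm\sqrt2)/4$. This network has models, but no rational one.

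The *auxiliary graph* of $\mathcal N$ extends $\mathcal G$ by one node for each non-unit clause in $\mathcal A$, whose parents are the variables of that clause. Its *moral graph* is obtained by joining any two parents of a common child and dropping directions. An *elimination order* deletes vertices one by one, each time joining all remaining neighbours of the deleted vertex. The *width* of the order is the largest number of such neighbours, and the *treewidth* of a graph is the least width of an order. Fix a constant $c>0$.

**Definition 3** ([4]). A network is *BTW* if the moral graph of its auxiliary graph has treewidth at most $c\log_2S$. Otherwise it is *multi-connected*.

The text of [4] refers to the "underlying graph", while the proof of its Lemma 7 computes with the moral graph. We follow that proof. All our lower bounds hold under either reading.

Any network can be *padded* into a multi-connected one. Add $m\ge S$ isolated nodes $W_i$ and the vacuous assessment $0\le P(\bigwedge_{i<j}(W_i\vee W_j))\le1$. The auxiliary graph now contains a subdivision of $K_m$, so the treewidth is at least $m-1$, while the size is $O(m^2\log m)$. Thus $m=S+O(1)$ suffices. Satisfiability is unchanged, since any model extends by setting every $W_i=0$.

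### 2.2. Comments on earlier work

The closest work is [4], and we know of no other proof of its theorem. We keep two of its ideas: the reduction from SAT, and the testing of $\mathcal L$ through negated clauses. Variable elimination is standard [6]. The use of free roots and fair coins to encode E-MAJSAT comes from work on MAP [14] and on credal networks [5,10]. Those reductions compile the formula into a network of gates, which is unnecessary here. Our size bound parallels the bound on plan size in [9].

Mossé, Ibeling and Icard [12] prove $\exists\mathbb R$-completeness for logics that compare polynomials in probabilities, or conditional probabilities. Nearest to Section 4 is the work of Bläser, Dörfler, Liśkiewicz and van der Zander [3]. With a prescribed graph and linear terms, they obtain $\exists\mathbb R$-hardness for a probabilistic language and NEXP-completeness for a language with interventions. Their languages include summation operators and Boolean combinations of comparisons, whereas our lower bounds use only Definition 1.

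Lemma 11 applies the classical small-support argument [8] to one table at a time. We recall a similar combination of small supports and real decision procedures in [3], and claim no novelty for that technique. The consistency test in Lemma 10 is the usual one from multi-prover proof systems [2].

## 3. The complexity with a bound on model size

**Definition 4.** `PPL-inference` asks whether a given network has a model. `Short-PPL-inference` also receives an integer $b$ in unary, and asks for a model with rational tables whose entries can all be listed in a total of at most $b$ bits.

Besides the NP-completeness of CNF-SAT, this section uses only its standard analogue for $\mathrm{NP}^{\mathrm{PP}}$. The problem E-MAJSAT asks, for a CNF formula $\xi(\mathbf U,\mathbf V)$, whether some assignment to $\mathbf U$ makes $\xi$ true for a majority of the assignments to $\mathbf V$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [9]. All reductions in this paper are polynomial-time many-one.

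The first lemma gives both lower bounds, and the second gives both upper bounds.

**Lemma 5.** *Let $\xi(\mathbf U,\mathbf V)$ be a CNF formula, with $|\mathbf V|=k$, and let $1\le t\le2^k$. Consider the network with no arcs, with empty $\mathcal L$, and with assessments $P(\xi)\ge t/2^k$ and $P(V)=1/2$ for each $V\in\mathbf V$. It has a model if and only if some assignment to $\mathbf U$ has at least $t$ extensions satisfying $\xi$. In that case it has a model with all entries in $\{0,1/2,1\}$.*

**Lemma 6.** *Given a network and explicitly listed rational tables $\theta$, one can decide whether $P_\theta$ is a model in polynomial time with a PP oracle. No oracle is needed if one is also given an elimination order of width at most $c\log_2S$ for the moral graph of the auxiliary graph.*

We can now state the repaired theorem.

**Theorem 7.** *`Short-PPL-inference` is NP-complete on BTW networks and $\mathrm{NP}^{\mathrm{PP}}$-complete on multi-connected networks. Both hardness statements also hold for `PPL-inference`, and they hold even when $\mathcal G$ has no arcs.*

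The argument in [4] equips the auxiliary graph with credal sets. It then invokes the complexity of Bayesian network inference, the closure of PP under truth-table reductions and under logarithmically many adaptive queries, and the $\mathrm{NP}^{\mathrm{PP}}$-hardness of credal network inference. Our proof needs none of these results. In particular, an $\mathrm{NP}^{\mathrm{PP}}$ machine may query its oracle many times, so the queries need not be merged.

When nodes have few parents, the size bound costs very little accuracy.

**Proposition 8.** *Suppose that a network has a model and that each node has at most $d$ parents. For every integer $h\ge1$ there are rational tables of total length $O(n2^dh)$ that satisfy $\mathcal L$ exactly and violate each inequality of $\mathcal A$ by at most $2n2^{-h}$.*

## 4. The complexity without the bound

The class $\exists\mathbb R$ consists of the problems reducible to deciding existential sentences over the ordered field of real numbers. It contains NP. We use four published results.

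- **(F1)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $xy=1$ and $x+y=z$ has a solution with all variables in $[1/2,2]$ [1, Theorem 7].
- **(F2)** A problem is in $\exists\mathbb R$ if it has a polynomial-time verifier on a real RAM, with a certificate made of real numbers and integer words. Such a machine performs exact real arithmetic and comparisons at unit cost [7].
- **(F3)** The following problem is NEXP-complete [2]. Given a Boolean formula $B$ in $r+3s+3$ variables, decide whether some $f:\{0,1\}^s\to\{0,1\}$ makes $B(z,u_1,u_2,u_3,f(u_1),f(u_2),f(u_3))$ true for all $z\in\{0,1\}^r$ and $u_1,u_2,u_3\in\{0,1\}^s$.
- **(F4)** Real solvability of $M$ polynomial inequalities in $v\ge1$ variables, with degrees at most $d\ge2$ and integer coefficients of at most $\tau$ bits, is decidable in time $\tau^{O(1)}(Md)^{O(v)}$ [15].

There are two separate obstacles to short certificates. Independence can express real arithmetic, and a single table can hold an exponentially long witness.

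**Lemma 9.** *`PPL-inference` is $\exists\mathbb R$-hard, even if the auxiliary graph has no arcs, $\mathcal L$ is empty, and every assessment fixes the probability of a conjunction of at most three literals.*

**Lemma 10.** *With no restriction on the number of parents, `PPL-inference` is NEXP-hard.*

The two obstacles do not compound, because only polynomially many entries need be fractional.

**Lemma 11.** *A network that has a model has one in which each table contains at most $q=2|\mathcal A|+|\mathcal L|$ entries outside $\{0,1\}$.*

**Theorem 12.** *`PPL-inference` is $\exists\mathbb R$-complete on BTW networks, and NEXP-complete on multi-connected networks with no restriction on the number of parents.*

**Corollary 13.** *The BTW half of [4, Theorem 11] holds if and only if $\mathrm{NP}=\exists\mathbb R$. The multi-connected half holds if and only if $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NEXP}$.*

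The second equality would force $\mathrm{PSPACE}=\mathrm{EXP}=\mathrm{NEXP}$. One might try to avoid it by bounding the number of parents, or by counting the number of table entries in the input size. Even then, Lemma 9 and padding show that membership in $\mathrm{NP}^{\mathrm{PP}}$ would give $\exists\mathbb R\subseteq\mathrm{NP}^{\mathrm{PP}}$. To our knowledge this is open. Recent preprints place $\exists\mathbb R$ in the counting hierarchy [11,13], the sharper one within its fourth level, whereas $\mathrm{NP}^{\mathrm{PP}}$ lies within the second.

## 5. Conclusion

The classification into NP and $\mathrm{NP}^{\mathrm{PP}}$ is correct for models with rational tables of bounded length, and it follows from one reduction and one sum of products. For arbitrary real-valued models the corresponding classes are $\exists\mathbb R$ and NEXP. We leave open the exact complexity of `PPL-inference` on multi-connected networks with a bounded number of parents. Our results show that it is hard for both $\exists\mathbb R$ and $\mathrm{NP}^{\mathrm{PP}}$.

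## Appendix A. Proofs

**Proof of Lemma 5.** Let $N(u)$ be the number of satisfying extensions of $u$. With no arcs the variables are independent, so the assessments on $\mathbf V$ give

$$2^kP(\xi)=\sum_uP(\mathbf U=u)\,N(u)\le\max_uN(u).$$

Equality is attained by fixing $\mathbf U$ at a maximizer, which uses only the entries $0$, $1/2$ and $1$. □

**Proof of Lemma 6.** A CNF formula has probability one exactly when the negation of each of its clauses has probability zero. It therefore suffices to compute $P_\theta(\chi)$, where $\chi$ is a negated clause of $\mathcal L$ or one of the formulas $\psi$ and $\phi\wedge\psi$ of an assessment. Each such $\chi$ is a conjunction of unit clauses and clauses occurring in $\mathcal A$. Let $D$ be the product of all denominators in $\theta$, a number of polynomial length. Then

$$D^nP_\theta(\chi)=\sum_{x\in\{0,1\}^n}\ \prod_{i=1}^n\bigl(D\,\theta_i(x_i\mid x_{\mathrm{pa}(i)})\bigr)\prod_{C\text{ clause of }\chi}[x\models C].\tag{2}$$

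The summand is an integer $w(x)\in[0,D^n]$ computable in polynomial time. Hence (2) counts the pairs $(x,j)$ with $1\le j\le w(x)$. Whether this count reaches a given threshold is a PP question, so binary search finds it.

Given an elimination order, evaluate (2) directly. The variables of each factor form a clique of the moral graph. Follow the order, doing no arithmetic at clause nodes. At $X_i$, replace the factors involving $X_i$ by their product summed over $x_i$. The new factor depends only on the remaining neighbours of $X_i$, which now form a clique. So the clique property persists, and the new factor has at most $2^{c\log_2S}=S^c$ values. The evaluation takes polynomially many additions and multiplications, on integers no larger than $(2D)^n$. □

**Proof of Theorem 7.** For membership, guess at most $b$ bits of tables and, in the BTW case, an elimination order of width at most $c\log_2S$. Then apply Lemma 6.

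For hardness, use Lemma 5 with $t=\lfloor2^{k-1}\rfloor+1$. After padding, this reduces E-MAJSAT to the multi-connected case. When $k=0$, the lemma instead gives a reduction from CNF-SAT. Its only assessment is $P(\xi)\ge1$, which we replace by putting $\xi$ in $\mathcal L$. The auxiliary graph then has no arcs, so the network is BTW.

In both reductions a satisfiable network has a model of $O(n)$ bits. They therefore serve for `PPL-inference` and, with a suitable $b=O(n)$, for `Short-PPL-inference`. □

**Proof of Proposition 8.** Round every entry of a model down to a multiple of $2^{-h}$. Entries $0$ and $1$ do not change, so assignments of probability zero keep probability zero, and $\mathcal L$ still holds.

Sample the old and new distributions in topological order, using the same uniform random number at each node. The probability that the samples first differ at a given node is at most $2^{-h}$. Thus the probability of any event changes by at most $n2^{-h}$. Each inequality involves two probabilities, with coefficients of absolute value at most one. □

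**Proof of Lemma 9.** Take a system as in (F1), and replace any equation $xx=1$ by $x=1$. Create isolated nodes $A_x,B_x$ for each variable $x$, and an isolated node $U_e$ for each addition equation $e$. Impose

$$
\begin{aligned}
&P(A_x\wedge B_x)=1/4&&\text{for each variable }x,\\
&P(A_x)=1/2&&\text{for each equation }x=1,\\
&P(A_x\wedge A_y)=1/4&&\text{for each equation }xy=1,\\
&P(U_e\wedge A_z\wedge B_x)=1/4,\quad P(\neg U_e\wedge A_z\wedge B_y)=1/4&&\text{for each equation }e:\ x+y=z.
\end{aligned}
$$

All clauses are unit clauses, so the auxiliary graph has no arcs. The nodes in each conjunction are distinct, hence independent.

Put $x=2P(A_x)$. The first line says that $x>0$ and $P(B_x)=1/(2x)$. The numbers $x/2$ and $1/(2x)$ are both probabilities exactly when $x\in[1/2,2]$. The second and third lines say $x=1$ and $xy=1$. The last says $P(U_e)=x/z$ and $1-P(U_e)=y/z$. As $x,y,z$ are positive, some $P(U_e)\in[0,1]$ satisfies these two conditions exactly when $x+y=z$. So the network has a model if and only if the system has a solution in the required range. □

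**Proof of Lemma 10.** Take $B$ as in (F3). Create a block $\mathbf Z$ of $r$ roots and blocks $\mathbf U_1,\mathbf U_2,\mathbf U_3$ of $s$ roots each, and assess every one of these roots at probability $1/2$. For $i=1,2,3$, add a node $T_i$ with parents $\mathbf U_i$. Build a polynomial-size circuit of fan-in at most two for

$$\Phi=B(\mathbf Z,\mathbf U_1,\mathbf U_2,\mathbf U_3,T_1,T_2,T_3)\wedge\bigwedge_{i<j}\bigl(\mathbf U_i=\mathbf U_j\rightarrow T_i=T_j\bigr).$$

Add one node per gate, with the inputs of the gate as parents. As in Tseitin's encoding [16], put in $\mathcal L$ the clauses saying that each gate has the correct value and that the output is true.

If $f$ is a solution, we obtain a model by setting $T_i=f(\mathbf U_i)$ and evaluating the gates deterministically.

Conversely, take a model. For each $i$ and $u$, choose a bit $f_i(u)$ with $\theta_{T_i}(f_i(u)\mid u)>0$. By (1), every partial assignment

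$$(z,u_1,u_2,u_3,f_1(u_1),f_2(u_2),f_3(u_3))$$

has positive probability. It therefore extends to an assignment satisfying $\mathcal L$, and so it satisfies $\Phi$. Taking $u_1=u_2=u_3$ shows that $f_1=f_2=f_3$. This common function is a solution. □

**Proof of Lemma 11.** Start from a model and fix every table except one, which has $E$ entries, say. By (1), the probability of any event is an affine function of those entries. Write each logical constraint as $P(\phi)\ge1$. The choices for this table that yield a model then form a nonempty polytope, cut out of $[0,1]^E$ by $q$ linear inequalities.

Replace the table by a vertex of this polytope. At a vertex, $E$ linearly independent constraints are tight, and at least $E-q$ of them come from the cube. Hence at most $q$ entries lie outside $\{0,1\}$. Treat each table in turn. Every step preserves the property of being a model and leaves the other tables unchanged. □

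**Proof of Theorem 12.** Hardness follows from Lemma 9 in the BTW case, and from Lemma 10 and padding in the multi-connected case.

Consider membership for BTW networks. A node and its parents form a clique of the moral graph, so each node has at most $c\log_2S$ parents. The tables therefore have at most $nS^c$ entries in all. Take these real numbers and an elimination order as the certificate. The verifier checks the width of the order, checks that the entries lie in $[0,1]$, and runs the elimination procedure of Lemma 6 with $D=1$ to test the constraints. This takes polynomial time on a real RAM, so (F2) gives membership in $\exists\mathbb R$.

Now consider an arbitrary network. Guess a label $0$, $1$ or "unknown" for each of its at most $n2^n$ entries, using at most $nq$ unknowns. By Lemma 11, the network has a model if and only if some such guess can be completed to one.

By (1), the probability of a formula is a sum of at most $2^n$ products of $n$ factors. Each factor is $0$, $1$, $y$ or $1-y$ for an unknown $y$. Expand these sums in time $2^{O(n)}S^{O(1)}$, clear the denominators of the assessments, and add $0\le y\le1$ for each unknown. The result is a system of at most $q+2nq$ inequalities in at most $nq$ variables, with degree at most $n$ and integer coefficients of polynomial length. It can be decided in time $2^{S^{O(1)}}$, by (F4) or, if there are no unknowns, by direct evaluation. Hence the problem is in NEXP. □

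**Proof of Corollary 13.** We have $\mathrm{NP}\subseteq\exists\mathbb R$ and $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm{NEXP}$, and all four classes are closed under polynomial-time many-one reductions. In each pair, a problem complete for the larger class is complete for the smaller one exactly when the two classes coincide. Apply Theorem 12. □
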